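\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[boxed,noend,noline]{algorithm2e}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\smax}{smax}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Accelerated Parallel Coordinate Methods for\\ Maximum Likelihood over Density Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantum state tomography, Poisson inverse problems, portfolio selection and the estimation of mixture weights all minimize an average of $n$ logarithmic losses, over $d\times d$ density matrices or over the simplex. The loss is neither Lipschitz nor smooth. The best known first-order methods reach accuracy $\epsilon$ with $\tO(1/\epsilon)$ passes over the data or with $\tO(d/\epsilon^2)$ stochastic gradients, and Tsai, Cheng and Li \cite{TCL} asked for an accelerated or variance-reduced method. We give a method with both properties. On every data set, its expected running time is that of $\tO(1+\sqrt{d/(n\epsilon)})$ passes, so it reaches the statistical accuracy of the problem in nearly linear time. The method runs the accelerated Shotgun algorithm of Luo, Haffner and Paiement \cite{LHP} on a reparametrized dual, with sampling probabilities that follow the local curvature. As a consequence, the time needed to minimize the expected loss over the simplex drops from $\tO(d^2/\epsilon^2)$ to $\tO(d^2/\epsilon)$.
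\end{abstract}

\section{Introduction}
In several basic statistical models, the probability of an observation is linear in the unknown parameter. Maximum likelihood estimation then takes the form
\begin{equation}\label{eq:problem}
\min_{X\in\D} f(X)=\min_{X\in\D}\;-\frac1n\sum_{i=1}^n\ln\ip{A_i}{X},
\end{equation}
where the examples $A_1,\dots,A_n$ are nonzero $d\times d$ Hermitian positive semidefinite matrices, $\ip{A}{X}=\tr(AX)$, and $\D=\{X\succeq0:\tr X=1\}$ is the set of density matrices. In full generality this is quantum state tomography \cite{Hradil}. When the examples are diagonal, $\D$ can be replaced by the simplex, and \eqref{eq:problem} covers emission tomography \cite{SV}, log-optimal portfolios \cite{Cover} and mixture weights \cite{Lindsay}. The derivatives of $f$ are in general unbounded on $\D$, so the usual guarantees for first-order methods do not apply.

Many algorithms have been designed around this difficulty, including Bregman gradient methods \cite{BBT}, Frank--Wolfe methods \cite{ZF} and multiplicative methods \cite{Cover,LCL,Zhao,CL}. Newton-type methods depend only logarithmically on the accuracy, but they solve linear systems in $d^2$ unknowns. The fastest known batch first-order method is the matrix version of EM \cite{LCL}. It needs $O(\log d/\epsilon)$ passes to reach accuracy $\epsilon$, and hence time $\tO((nd^2+d^\omega)/\epsilon)$. Here $\omega<2.38$ is the exponent of matrix multiplication, and $\tO$ hides powers of $\log(nd/\epsilon)$.

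One way to save time is to look at few examples per iteration. The best result of this kind is due to Tsai, Cheng and Li \cite{TCL}. Their stochastic dual averaging takes time $\tO(d^3/\epsilon^2)$, or $\tO(d^2/\epsilon^2)$ in the diagonal case. They close by asking for accelerated or variance-reduced methods for this problem.

A second way is to add momentum. This works well in experiments \cite{SZN,HRX}, but those works prove no accelerated rate that holds uniformly over the data. Relative smoothness alone cannot supply one \cite{DTAB}, even when the reference function is the von Neumann entropy \cite{AgO}. Accelerated rates without data-dependent constants are known for related problems with nonnegative data, such as packing linear programs \cite{AO} and nonnegative least squares \cite{DLPS}. For proportionally fair packing, which is the dual of the diagonal case of \eqref{eq:problem}, the accelerated method of \cite{CMP} takes $\tO(1/\epsilon)$ passes in our normalization.

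In this work we obtain both savings together and answer the question of \cite{TCL}. Our algorithm returns a certified $\epsilon$-optimal solution of \eqref{eq:problem} in expected time
\begin{equation}\label{eq:main}
\tO\Big(\big(n+\sqrt{nd/\epsilon}\,\big)\,d^2\Big),
\end{equation}
with $d$ in place of the factor $d^2$ in the diagonal case. For $n\ge d$, and up to logarithms, this improves on EM by the factor $\min\{1/\epsilon,\sqrt{n/(d\epsilon)}\}$, and it improves on \cite{TCL} whenever that method needs more than one pass. For example, at the statistical accuracy $\epsilon=d^2/n$, the two earlier bounds are $\tO(n^2)$ and $\tO(n^2/d)$. Ours is $\tO(nd^2)$, the size of the input.

We build on two ideas of Luo, Haffner and Paiement \cite{LHP}, who accelerated the parallel coordinate method Shotgun \cite{BKBG}. One is to bound the interference between simultaneous updates by a weighted average instead of a maximum, using normalization and the Cauchy--Schwarz inequality. The other is to correct the momentum by a \emph{step back} that accounts for the coordinates left out. We first turn the dual of \eqref{eq:problem} into an unconstrained strongly convex problem with one coordinate per example. Its curvature along a given coordinate can be large and can change quickly, but it is controlled by weights whose \emph{sum} is small. We then sample coordinates according to the current weights, and give each coordinate its own step back. With this choice the potential function does not involve the sampling probabilities, so they may change arbitrarily between iterations. We finally show how to implement the method, and apply it to the expected loss.

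\section{Duality: A Strongly Convex Reformulation}\label{sec:dual}
In this section we construct the function that our algorithm minimizes. Let $d\ge2$ and $\epsilon\in(0,1]$. Rescaling an example changes $f$ by a constant, so we assume that the data is \emph{normalized}: $\tr A_i=1$ for all $i$. We write $\|\cdot\|$ for the operator norm of a matrix and the Euclidean norm of a vector. In particular $\|A_i\|\le1$.

Let $R(X)=\frac1n\sum_iA_i/\ip{A_i}{X}$. By Jensen's inequality, every $X'\in\D$ satisfies
$$f(X)-f(X')\le\ln\ip{R(X)}{X'}\le\ln\|R(X)\|.$$
We call $X$ \emph{certified} if $\|R(X)\|\le1+\epsilon$. A certified point is $\epsilon$-optimal, and the condition can be checked in one pass. This is a standard stopping rule \cite{Lindsay,GKG}.

Let $p$ be the smallest even integer with $p\ge\max\{4,\log_2(2nd)\}$, and set
$$\lambda=\frac{\epsilon}{2p},\qquad \mu=\frac{p}{4n},\qquad \rho=12p.$$
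As in \cite{Nesterov07}, we smooth the largest eigenvalue by
\begin{equation}\label{eq:gibbs}
\smax(Y)=\lambda\ln\tr e^{Y/\lambda}=\max_{X\in\D}\big\{\ip{Y}{X}-\lambda\tr(X\ln X)\big\}.
\end{equation}
The maximizer is $\nabla\smax(Y)=e^{Y/\lambda}/\tr e^{Y/\lambda}$, and the entropy term lies in $[0,\lambda\ln d]\subseteq[0,\epsilon/2]$. Up to a constant, the smoothed dual of \eqref{eq:problem} is to minimize
$$G(\mathbf y)=\smax\Big(\sum_iy_iA_i\Big)-\frac1n\sum_i\ln y_i\qquad\text{over }\mathbf y>0.$$
The optimal $y_i$ can be anywhere in a polynomially wide range, over which the curvature of the logarithm varies greatly. We compress the range by substituting $y_i=w_i^p/n$. (Power and exponential substitutions are used for fair packing in \cite{DFO,CMP}.) Let $\psi(s)=-\ln s$ on $[1,2]$, and extend $\psi$ to $\R$ by its second-order Taylor polynomials at the two endpoints. Then
\begin{equation}\label{eq:psi}
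\tfrac14\le\psi''\le1,\qquad |\psi'(s)|\le2+|s|\le 3+s^2,\qquad \psi\ge\psi(4)>-1.2.
\end{equation}
For $\w\in\R^n$ we define
$$Y(\w)=\frac1n\sum_iw_i^pA_i,\qquad Z(\w)=\nabla\smax(Y(\w)),\qquad F(\w)=\smax(Y(\w))+\frac pn\sum_i\psi(w_i),$$
so that $\nabla F(\w)_i=\frac pn\big(w_i^{p-1}\ip{A_i}{Z(\w)}+\psi'(w_i)\big)$. The first lemma shows that it suffices to minimize $F$.

\begin{lemma}\label{lem:dual}
The function $F$ is $\mu$-strongly convex. Its minimizer $\w^*$ lies in $[1,2]^n$, and $1-p\ln2\le F(\w^*)\le F(\one)\le3/2$. Moreover, $Z(\w)$ is certified whenever
$$F(\w)-F(\w^*)\le\epsilon_0:=\frac{\lambda\epsilon^2}{128n^2d^2}.$$
\end{lemma}
\begin{proof}
Since $p$ is even and $\ip{A_i}{X}\ge0$ on $\D$, Eq.~\eqref{eq:gibbs} expresses $\smax(Y(\w))$ as a maximum of convex functions of $\w$. Strong convexity then follows from \eqref{eq:psi}.

We have $\smax(\sum_iy_iA_i)\ge\sum_iy_i/d$, so $G$ attains its minimum at some $\mathbf y^*>0$. Put $Y^*=\sum_iy_i^*A_i$ and $Z^*=\nabla\smax(Y^*)$. Stationarity gives $ny_i^*\ip{A_i}{Z^*}=1$. Therefore $Y^*=R(Z^*)$ and $\ip{Y^*}{Z^*}=1$, and \eqref{eq:gibbs} yields
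$$1\le\|Y^*\|\le\smax(Y^*)\le1+\epsilon/2.$$
Thus $y_i^*\le\tr Y^*\le2d$, and so $1/(2nd)\le\ip{A_i}{Z^*}\le1$. The point with coordinates $w_i^*=\ip{A_i}{Z^*}^{-1/p}$ lies in $[1,2]^n$ and satisfies $Y(\w^*)=Y^*$ and $\nabla F(\w^*)=0$. It is therefore the minimizer, and $F(\w^*)\ge1-p\ln2$. Also $F(\one)\le\|Y(\one)\|+\epsilon/2\le3/2$.

For the last claim write $Y=Y(\w)$ and $Z=Z(\w)$. The function $\w\mapsto\ip{Y(\w)}{Z^*}+\frac pn\sum_i\psi(w_i)$ is convex with zero gradient at $\w^*$, so it is minimized there. Hence
\begin{align*}
F(\w)-F(\w^*)&\ge\smax(Y)-\smax(Y^*)-\ip{Y-Y^*}{Z^*}\\
&=\lambda\ip{Z^*}{\ln Z^*-\ln Z}\ge\tfrac\lambda2\|Z-Z^*\|_1^2,
\end{align*}
where $\|\cdot\|_1$ is the trace norm and the last step is the quantum Pinsker inequality. Under the hypothesis, $\|Z-Z^*\|_1\le\epsilon/(8nd)$, which gives $\ip{A_i}{Z}\ge(1-\epsilon/4)\ip{A_i}{Z^*}$ for every $i$. Consequently $\|R(Z)\|\le(1+\epsilon/2)/(1-\epsilon/4)\le1+\epsilon$.
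\end{proof}

We next describe the local geometry of $F$. At a point $\bu\in\R^n$, define
\begin{equation}\label{eq:weights}
z_i=\ip{A_i}{Z(\bu)},\qquad m_i=\frac{1+u_i^p}{n},\qquad q_i=\frac{u_i^pz_i+u_i^2+4}{n}.
\end{equation}
Roughly, $m_i$ is the weight of example $i$ in $Y(\bu)$, and $q_i$ is the part of that weight seen by the current primal point. Using $z_i\in[0,1]$, $|u_i|^{p-1}\le1+u_i^p$ and \eqref{eq:psi}, we get
\begin{equation}\label{eq:basic}
m_iz_i\le q_i,\qquad q_i\ge4/n,\qquad|\nabla F(\bu)_i|\le pq_i.
\end{equation}
The derivative of $\ln(1+s^p)$ is at most $p$ in absolute value, so
\begin{equation}\label{eq:stable}
1+s^p\le2(1+u^p)\qquad\text{whenever }|s-u|\le1/(2p).
\end{equation}
The following lemma is our matrix counterpart of the weighted sparsity bound in \cite[Lemma 1]{LHP}.

\begin{lemma}\label{lem:cs}
Suppose $\|Y(\bu)\|\le\rho-1$. Then $\sum_im_iA_i\preceq\rho I$, $\sum_im_i\le\rho d$ and $\sum_iq_i\le2\rho$. Moreover, for all real $k_1,\dots,k_n$,
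$$\Big(\sum_ik_iA_i\Big)^2\preceq\rho\sum_i\frac{k_i^2}{m_i}A_i.$$
\end{lemma}
\begin{proof}
The first claim holds because $\sum_im_iA_i=Y(\bu)+Y(\one)$, and the second follows by taking traces. By the power mean inequality, $\frac1n\sum_iu_i^2\le(\tr Y(\bu))^{2/p}\le(\rho d)^{2/p}\le4\sqrt\rho$. Since $\rho\ge48$,
$$\sum_iq_i\le\ip{Y(\bu)}{Z(\bu)}+4\sqrt\rho+4\le2\rho.$$
Finally, let $K=\sum_ik_iA_i$, take any vector $x$, and put $y=Kx$. Applying the Cauchy--Schwarz inequality to each form $A_i$ and then to the sum gives
$$\|y\|^2=\sum_ik_i\,y^\dagger A_ix\le\Big(\sum_im_i\,y^\dagger A_iy\Big)^{1/2}\Big(\sum_i\frac{k_i^2}{m_i}\,x^\dagger A_ix\Big)^{1/2}.$$
The first factor is at most $\sqrt\rho\,\|y\|$, and $\|y\|^2=x^\dagger K^2x$. The claim follows.
\end{proof}

\textbf{Why the Sampling Should Adapt.}
This paragraph is motivation only. The curvature of $F$ along coordinate $i$ is at most about $q_i(1+m_i/\lambda)$. Accelerated coordinate descent with constants $L_i$ samples in proportion to $\sqrt{L_i}$ and makes about $\sum_i\sqrt{L_i/\mu}$ updates \cite{AQRY,NS,HR}. Lemma~\ref{lem:cs} gives $\sum_i\sqrt{q_im_i}=\tO(\sqrt d)$ at each point, which suggests \eqref{eq:main}. However, the indices with large $q_i$ change as $Z(\bu)$ moves. Replacing each $z_i$ by its largest possible value would turn $\sqrt d$ into $d$. We therefore need a momentum scheme that tolerates changing probabilities.

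\section{Coordinate Descent: Adaptive Accelerated Shotgun}\label{sec:shotgun}
Our method is Algorithm~\ref{alg:main}. Its parameters are
$$\tau=\frac1{64\rho}\sqrt{\frac{\lambda}{pn}},\qquad\gamma=\frac{1-\tau}{1+\tau},\qquad P=\sqrt d+\sqrt{n\lambda},\qquad T=\Big\lceil\frac1\tau\ln\frac{4p}{\epsilon_0}\Big\rceil.$$

\begin{algorithm}[t]
\caption{Adaptive Accelerated Shotgun}\label{alg:main}
\DontPrintSemicolon
\SetKwInOut{Input}{Input}
\Input{normalized examples $A_1,\dots,A_n$, accuracy $\epsilon$.}
Set $\w_1=\bu_1=\one$.\;
\For{$t=1,\dots,T$}{
If $\|Y(\bu_t)\|>\rho-1$, abort.\;
With $m_i,q_i$ evaluated at $\bu_t$, let $\nu_i=\frac{P}{4\rho}\big(q_i+\frac{m_i}{d}\big)$ and $\pi_i=1-e^{-\nu_i}$.\;
Form $S_t$ by including each $i$ independently with probability $\pi_i$.\;
$w_{t+1,i}=\begin{cases}u_{t,i}-\frac{\tau^2}{\mu\pi_i^2}\nabla F(\bu_t)_i&\text{if }i\in S_t,\\ u_{t,i}&\text{otherwise.}\end{cases}$\;
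$u_{t+1,i}=w_{t+1,i}+\gamma(w_{t+1,i}-w_{t,i})+\frac{1-\pi_i}{1+\tau}(u_{t,i}-w_{t+1,i})$ for all $i$.\;
}
Return $Z(\w_{T+1})$.\;
\end{algorithm}

The last term in the update of $\bu$ is the step back. In \cite{LHP} its coefficient is shared by all coordinates, and for the best step size it is proportional to the fraction of coordinates left out. Here it is proportional to the current probability that coordinate $i$ is left out. As written, an iteration touches all $n$ coordinates. We show at the end of the section that only those in $S_t$ need any work. We begin with the progress made by one parallel step.

\begin{lemma}\label{lem:descent}
Suppose iteration $t$ does not abort. Let $\g=\nabla F(\bu_t)$, and let $\E_t$ denote expectation over $S_t$ given the past. Then $\sum_i\nu_i\le P$ and
$$\E_t[F(\w_{t+1})]\le F(\bu_t)-\frac{\tau^2}{2\mu}\sum_i\frac{g_i^2}{\pi_i}.$$
\end{lemma}
\begin{proof}
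The first claim is immediate from Lemma~\ref{lem:cs}. Write $\bu=\bu_t$, $Y=Y(\bu)$ and $Z=Z(\bu)$. Let $\sigma_i=m_i\|A_i\|$, so that $\sigma_i\le\min\{m_i,\rho\}$. Let $L_i=\mu\pi_i^2/\tau^2=(32p\rho\pi_i)^2/\lambda$ be the inverse step size. We first show that
\begin{equation}\label{eq:L}
L_i\ge\frac{8p^2q_i}{\lambda}\,(\lambda+\sigma_i+4\rho\pi_i).
\end{equation}
With $x=8\rho\pi_i$, this says $2x^2\ge q_i(\lambda+\sigma_i+x/2)$. If $\nu_i\ge1$, then $4\rho\le x\le8\rho$. The left side is then at least $32\rho^2$, and the right side is at most $2\rho(1+5\rho)$. If $\nu_i<1$, then $\pi_i\ge\nu_i/2$ and so $x\ge P(q_i+m_i/d)$. Using $q_i\ge4/n$ and $P^2\ge\max\{d,n\lambda\}$, we find
$$q_i\lambda\le\frac{n\lambda q_i^2}{4}\le\frac{x^2}{4},\qquad q_i\sigma_i\le q_im_i\le\frac d4\Big(q_i+\frac{m_i}d\Big)^2\le\frac{x^2}4,\qquad\frac{q_ix}2\le\frac{x^2}2.$$
This proves \eqref{eq:L}.

Let $\delta_i=g_i/L_i$, and let $\Delta_i=((u_i-\delta_i)^p-u_i^p)/n$ be the change in the weight of $A_i$ if $i$ is selected. By \eqref{eq:basic} and \eqref{eq:L},
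\begin{equation}\label{eq:step}
|\delta_i|\le\frac{\lambda}{8p(\lambda+\sigma_i+4\rho\pi_i)}\le\frac1{8p}.
\end{equation}
Both $|s|^{p-1}$ and $|s|^{p-2}$ are at most $1+s^p$. Taylor's theorem and \eqref{eq:stable} therefore give
\begin{equation}\label{eq:Delta}
|\Delta_i|\le2pm_i|\delta_i|,\qquad\Delta_i\le-\frac pnu_i^{p-1}\delta_i+p^2m_i\delta_i^2.
\end{equation}
Define $h_i=\Delta_i/\lambda$, $k_i=\pi_i(h_i+\|A_i\|h_i^2)$ and $K=\sum_ik_iA_i$. From \eqref{eq:step} and \eqref{eq:Delta},
$$|h_i|\,\|A_i\|\le\frac14,\qquad|k_i|\le2\pi_i|h_i|\le\frac{m_i}{8\rho}.$$
In particular $\|K\|\le1/8$, by Lemma~\ref{lem:cs}.

Let $\chi_i$ be the indicator of $i\in S_t$, so that $Y(\w_{t+1})=Y+\lambda\sum_i\chi_ih_iA_i$. Since the examples need not commute, we use the following consequence of Lieb's concavity theorem \cite[Lemma 3.4]{Tropp}: for a fixed Hermitian $H_0$ and independent bounded random Hermitian $H_i$,
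$$\E\tr\exp\Big(H_0+\sum_iH_i\Big)\le\tr\exp\Big(H_0+\sum_i\ln\E e^{H_i}\Big).$$
The scalar inequalities $\ln(1+s)\le s$ and $e^s\le1+s+s^2$ (for $|s|\le1$), applied to the eigenvalues of $A_i$, show that
$$\ln\E_te^{\chi_ih_iA_i}\preceq\pi_i(e^{h_iA_i}-I)\preceq\pi_i(h_iA_i+h_i^2A_i^2)\preceq k_iA_i.$$
By monotonicity of $\tr\exp$ and the Golden--Thompson inequality $\tr e^{H+K}\le\tr(e^He^K)$,
$$\E_t\tr e^{Y(\w_{t+1})/\lambda}\le\tr e^{Y/\lambda+K}\le\ip{Z}{e^K}\tr e^{Y/\lambda}\le\big(1+\ip{Z}{K+K^2}\big)\tr e^{Y/\lambda}.$$
We take logarithms and apply Jensen's inequality, obtaining
\begin{align*}
&\E_t[\smax(Y(\w_{t+1}))]-\smax(Y)\le\lambda\ip{Z}{K+K^2}\\
&\quad\le\lambda\sum_iz_i\Big(k_i+\frac{\rho k_i^2}{m_i}\Big)\tag{by Lemma \ref{lem:cs}}\\
&\quad\le\sum_i\pi_iz_i\Big(\Delta_i+\frac{\Delta_i^2}{\lambda m_i}(\sigma_i+4\rho\pi_i)\Big)\tag{as $|k_i|\le2\pi_i|h_i|$}\\
&\quad\le\sum_i\pi_i\Big(-\frac pnu_i^{p-1}z_i\delta_i+p^2q_i\delta_i^2+\frac{4p^2q_i}{\lambda}(\sigma_i+4\rho\pi_i)\delta_i^2\Big).\tag{by \eqref{eq:Delta} and \eqref{eq:basic}}
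\end{align*}
The expected change of the remaining part of $F$ is at most $\sum_i\pi_i\big(-\frac pn\psi'(u_i)\delta_i+\frac p{2n}\delta_i^2\big)$, and $\frac p{2n}\le p^2q_i$. Adding the two bounds and using \eqref{eq:L}, we arrive at
$$\E_t[F(\w_{t+1})]-F(\bu)\le\sum_i\pi_i\Big(-g_i\delta_i+\frac{L_i}2\delta_i^2\Big)=-\sum_i\frac{\pi_ig_i^2}{2L_i},$$
which is the claim.
\end{proof}

We can now state the convergence guarantee.

\begin{theorem}\label{thm:rate}
With probability at least $1/2$, Algorithm~\ref{alg:main} returns a certified point. With $\Lambda=\ln(2nd/\epsilon)$, it runs for at most $T=O(\Lambda^3\sqrt{n/\epsilon})$ iterations, and
$$\E\Big[\sum_t|S_t|\Big]\le TP=O\Big(\Lambda^3\big(n+\sqrt{nd/\epsilon}\,\big)\Big).$$
\end{theorem}
\begin{proof}
The two counts follow from the choice of parameters and from $\sum_i\pi_i\le\sum_i\nu_i\le P$. For the probability bound, define
$$\bv_t=\frac{(1+\tau)\bu_t-\w_t}{\tau},\qquad\Phi_t=F(\w_t)-F(\w^*)+\frac\mu2\|\bv_t-\w^*\|^2.$$
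Since $\bv_1=\one$, Lemma~\ref{lem:dual} gives $\Phi_1\le\frac12+p\ln2+\frac p8\le p$.

Consider an iteration $t$ that does not abort. The update of $\bu$ is equivalent to
$$\tau v_{t+1,i}=u_{t,i}-(1-\tau)w_{t,i}-\pi_i(u_{t,i}-w_{t+1,i}).$$
The factor $\pi_i$ comes from the step back, and it cancels one power of $\pi_i$ in the step size. With $\bar\bv=(1-\tau)\bv_t+\tau\bu_t$ and $\hat g_i=\chi_ig_i/\pi_i$, we get
$$\bv_{t+1}=\bar\bv-\frac\tau\mu\hat\g,\qquad\E_t[\hat\g]=\g,\qquad\E_t\|\hat\g\|^2=\sum_i\frac{g_i^2}{\pi_i}.$$
Expanding the square and adding Lemma~\ref{lem:descent} removes every occurrence of the probabilities:
$$\E_t[\Phi_{t+1}]\le F(\bu_t)-F(\w^*)+\frac\mu2\|\bar\bv-\w^*\|^2-\tau\g^T(\bar\bv-\w^*).$$
By convexity of the squared norm,
$$\|\bar\bv-\w^*\|^2\le(1-\tau)\|\bv_t-\w^*\|^2+\tau\|\bu_t-\w^*\|^2.$$
Also $\tau(\bar\bv-\w^*)=(1-\tau)(\bu_t-\w_t)+\tau(\bu_t-\w^*)$, so strong convexity of $F$ gives
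$$-\tau\g^T(\bar\bv-\w^*)\le(1-\tau)\big(F(\w_t)-F(\bu_t)\big)+\tau\Big(F(\w^*)-F(\bu_t)-\frac\mu2\|\bu_t-\w^*\|^2\Big).$$
The last three displays together yield
\begin{equation}\label{eq:contract}
\E_t[\Phi_{t+1}]\le(1-\tau)\Phi_t.
\end{equation}

We next show that iteration $t$ cannot abort if $\Phi_t\le4p$. In that case strong convexity gives
$$\|\bv_t-\w_t\|^2\le2\|\bv_t-\w^*\|^2+2\|\w_t-\w^*\|^2\le4\Phi_t/\mu\le64n.$$
Hence $\|\bu_t-\w_t\|=\frac\tau{1+\tau}\|\bv_t-\w_t\|\le8\tau\sqrt n\le1/(2p)$, and \eqref{eq:stable} implies $Y(\bu_t)\preceq2(I+Y(\w_t))$. By \eqref{eq:psi} and Lemma~\ref{lem:dual},
$$\|Y(\w_t)\|\le F(\w_t)+1.2p\le1.5+5.2p.$$
Thus $\|Y(\bu_t)\|\le5+10.4p\le\rho-1$, where we used $p\ge4$.

By \eqref{eq:contract}, the sequence $\Phi_t$, stopped when the algorithm aborts, is a nonnegative supermartingale. By the maximal inequality, it ever exceeds $4p$ with probability at most $1/4$. So the algorithm aborts with probability at most $1/4$. Iterating \eqref{eq:contract} also gives
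$$\E\big[\Phi_{T+1}\,\one\{\text{no abort}\}\big]\le e^{-\tau T}p\le\epsilon_0/4.$$
By Markov's inequality, the algorithm finishes with $\Phi_{T+1}>\epsilon_0$ with probability at most $1/4$. Outside these two events, its output is certified by Lemma~\ref{lem:dual}.
\end{proof}

To interpret the theorem, recall that accelerated variance-reduced methods minimize an average of $L$-smooth losses of linear predictors, on a domain of unit size, with $\tO(n+\sqrt{nL/\epsilon})$ updates \cite{SSZ,LLX}. Theorem~\ref{thm:rate} gives the same count for the logarithmic loss with $L=d$, although this loss has no finite smoothness constant. For $\epsilon\ge d/n$ the count amounts to polylogarithmically many passes. Beyond that point, a budget of $k$ passes gives error $\tO(d/(nk^2))$. We do not claim that this second regime is optimal. Updating about $\sqrt d$ coordinates together matters even on a single processor, because it lets them share one matrix exponential.

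\textbf{Efficient Implementation.}
It remains to maintain $Y(\bu_t)$ and to draw $S_t$ without evaluating all $n$ probabilities. We use the cost model of \cite{TCL}. Examples are stored as dense matrices and are counted with multiplicity. Arithmetic is exact, and an eigendecomposition is charged $\tO(d^\omega)$ operations.

\begin{theorem}\label{thm:time}
There is a randomized algorithm that always returns a certified point, and whose expected running time is
$$\tO\big(nd^2+(d^{5/2}+d^\omega)\sqrt{n/\epsilon}\,\big).$$
Since $\omega<5/2$, this is the bound \eqref{eq:main}. For diagonal examples the expected time is $\tO(nd+d^{3/2}\sqrt{n/\epsilon})$.
\end{theorem}
\begin{proof}
1) As in \cite{LS}, we store the iterates implicitly, in the form
$$w_{t,i}=\alpha_i+\gamma^{t-1}\beta_i,\qquad u_{t,i}=\alpha_i+\gamma^t\beta_i,$$
starting from $\alpha_i=1$ and $\beta_i=0$. If $i\notin S_t$, the updates preserve this form with the same $\alpha_i,\beta_i$. If $i\in S_t$, we compute $w_{t+1,i}$ and $u_{t+1,i}$ in time $O(d^2+p)$ and solve a $2\times2$ system for the new pair.

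2) We place the examples at the leaves of a balanced binary tree. Trees of partial matrix sums are used in the same way to sample determinantal point processes \cite{GKMV}. A node with leaf set $J$ stores the coefficients of the two polynomials
$$Q_J(\xi)=\sum_{i\in J}(\alpha_i+\xi\beta_i)^pA_i,\qquad s_J(\xi)=\sum_{i\in J}(\alpha_i+\xi\beta_i)^2.$$
This is the reason for choosing a polynomial substitution in Section~\ref{sec:dual}. Building the tree takes $O(npd^2)$ time and space. Changing one pair $(\alpha_i,\beta_i)$ takes time $O(pd^2\log 2n)$. The root gives $Y(\bu_t)=Q_{\{1,\dots,n\}}(\gamma^t)/n$, and one eigendecomposition then gives $Z(\bu_t)$ and the abort test.

3) For any node, the total of $\nu_i$ over its leaves can be computed in time $O(pd^2)$, because
$$n\sum_{i\in J}q_i=\ip{Q_J(\gamma^t)}{Z(\bu_t)}+s_J(\gamma^t)+4|J|,\qquad n\sum_{i\in J}m_i=|J|+\tr Q_J(\gamma^t).$$
A walk from the root to a leaf therefore draws $i$ with probability proportional to $\nu_i$ in time $O(pd^2\log2n)$. We make a Poisson number of independent draws, with mean $\sum_i\nu_i\le P$, and let $S_t$ be the set of indices seen. The multiplicities are independent Poisson variables with means $\nu_i$, so $S_t$ has exactly the required law.

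One run thus takes expected time $\tO(nd^2+TPd^2+Td^\omega)$. We check whether its output is certified in time $\tO(nd^2+d^\omega)$, and start again if it is not or if the run aborted. By Theorem~\ref{thm:rate} and Wald's identity, restarting at most doubles the expected time. For diagonal examples all the matrices above are diagonal, and each matrix operation costs $O(d)$.
\end{proof}

Fast matrix multiplication is not needed at the statistical accuracy. Even with $\omega=3$, the time is $\tO(nd^2)$ for all $\epsilon\ge d^2/n$.

\section{Expected Loss: Learning in Nearly Linear Time}
Tsai, Cheng and Li also consider the expected loss $\ell(X)=-\E\ln\ip{A}{X}$, given independent copies of a random example $A$. We again normalize $\tr A=1$. Then $\ell$ is nonnegative, lower semicontinuous and finite at $I/d$, so it has a minimizer $X^\circ\in\D$. Let $D=d^2$ in general. If $A$ is always diagonal, let $D=d$ and take all matrices below to be diagonal. The next theorem combines Theorem~\ref{thm:time} with the classical Hellinger argument for maximum likelihood \cite{WS,BM}, which we include for completeness.

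\begin{theorem}\label{thm:learn}
Draw $n\ge D$ examples, let $Z$ be the output of Theorem~\ref{thm:time} with $\epsilon=D/n$, and put $\hat X=(1-\frac1n)Z+\frac1{nd}I$. The expected running time is $\tO(nD)$, and with probability at least $1-1/n$,
$$\ell(\hat X)-\ell(X^\circ)=O\Big(\frac{D\ln^2(nd)}{n}\Big).$$
\end{theorem}
\begin{proof}
The running time follows by substitution. Let $\mathcal K=\{X\in\D:X\succeq I/(nd)\}$ and $b=\ln(nd)$. Fix $X\in\mathcal K$ and let $r=\ip{A}{X}/\ip{A}{X^\circ}$, so that $r\ge e^{-b}$. Optimality of $X^\circ$ gives $\E[\theta^{-1}\ln(1-\theta+\theta r)]\le0$ for $0<\theta\le1/2$. The integrand is at least $-2$, so Fatou's lemma as $\theta\to0$ gives $\E r\le1$.

For $s>0$ we have $s-1-\ln s\le(1-s)^2\big(\frac12+\max\{0,-\ln s\}\big)$. This follows from Taylor's theorem for $s\ge1$, and from the power series in $1-s$ for $s<1$. Taking $s=\sqrt r$ gives $r-1-\ln r\le(2+b)(1-\sqrt r)^2$, which rearranges to
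$$-\ln r\le2(2+b)(1-\sqrt r)+(1+b)(r-1).$$
Hence $\ell(X)-\ell(X^\circ)\le2(2+b)(1-\E\sqrt r)$.

The product of $\sqrt r$ over the sample equals $\exp\big(\frac n2(f(X^\circ)-f(X))\big)$, and its expectation is at most $\exp(-n(1-\E\sqrt r))$. By Markov's inequality, with probability at least $1-e^{-x}$,
\begin{equation}\label{eq:risk}
\ell(X)-\ell(X^\circ)\le(2+b)\Big(f(X)-f(X^\circ)+\frac{2x}n\Big).
\end{equation}
Take a $1/(n^2d)$-net $\mathcal N\subseteq\mathcal K$ in operator norm with $|\mathcal N|\le(3n^2d)^D$, and set $x=\ln(n|\mathcal N|)$. With probability at least $1-1/n$, Eq.~\eqref{eq:risk} holds on all of $\mathcal N$. Let $X\in\mathcal N$ be nearest to $\hat X\in\mathcal K$. Each of these two matrices is at most $1+1/n$ times the other in the semidefinite order. Their values under $f$ therefore differ by at most $1/n$, and so do their values under $\ell$. Since $f(\hat X)\le f(Z)+2/n$, we get $f(X)-f(X^\circ)\le(D+3)/n$, and \eqref{eq:risk} completes the proof.
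\end{proof}

Excess risk $\epsilon$ is therefore reached with $\tO(D/\epsilon)$ examples in time $\tO(D^2/\epsilon)$, with no assumption on the distribution. Over the simplex, the time is $\tO(d^2/\epsilon)$, compared with $\tO(d^2/\epsilon^2)$ in \cite{TCL}. Over density matrices it is $\tO(d^4/\epsilon)$, which improves on their $\tO(d^3/\epsilon^2)$ once $\epsilon$ is below $1/d$.

\end{document}
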